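# A Short Proof of the Asymptotic Normality and Strong Consistency of SURE for Wavelet Shrinkage with Continuous Thresholding Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** In wavelet denoising, the threshold is often chosen by minimizing Stein's unbiased risk estimate (SURE), and the minimum value is then used to assess the error. Kudryavtsev and Shestakov studied this value for white Gaussian noise of known variance, signals of Lipschitz regularity $\gamma$, continuous thresholding functions with polynomially bounded derivatives, and thresholds not exceeding the universal one. They proved that it is a strongly consistent estimate of the minimal risk for $\gamma>0$ and an asymptotically normal one for $\gamma>1/2$. This paper gives one short proof of both theorems in the same model. After the centered energy of the noise is subtracted from SURE, the variance of the remainder is controlled by the risk itself. Hence the minimum of SURE equals the minimal risk plus a centered chi-square variable, up to a negligible error. No information about the location of the minimizing threshold is needed. The argument also gives asymptotic normality for every $\gamma>0$, with a convergence rate.

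**Keywords:** wavelets; thresholding; adaptive threshold; unbiased risk estimate; Bernstein's inequality

**MSC:** 62G20

## 1. Introduction

An orthogonal wavelet transform gathers most of the energy of a regular signal into a few coefficients, while white noise stays spread over all of them [1]. The signal can therefore be cleaned by discarding the coefficients that fall below a threshold [2]. The mean square risk of this procedure depends on the unknown signal, but for continuous thresholding functions Stein's identity [3] provides an unbiased estimate of it. Donoho and Johnstone [4] proposed choosing the threshold that minimizes this estimate, and Johnstone [5] described a general class of functions to which the method applies. It is then natural to ask how far the minimum of the estimate lies from the minimum of the risk.

A limit theorem for the thresholding risk estimate was obtained by Markin [6]. Soft thresholding with the adaptive threshold was treated by Shestakov [7,8], and related limit theorems were used to construct confidence sets in [9]. The closest work is that of Kudryavtsev and Shestakov [10]. Under bounds on the derivatives of the thresholding function, they proved asymptotic normality for signals of regularity $\gamma>1/2$ and strong consistency for $\gamma>0$. These results were recently applied in [11], and we know of no other proof for this class of functions. The proof in [10] first bounds the minimal risk by balancing two terms. It then bounds the adaptive threshold from below, in two stages that use the inequalities of Hoeffding and Bernstein. Each theorem requires a further uniform deviation bound over the remaining thresholds, and the normal limit comes from Lindeberg's theorem.

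The aim of this paper is to prove both theorems, in the same model, without locating any threshold. We compare each term of the risk estimate with the square of the corresponding noise variable and apply Bernstein's inequality once, at a fixed threshold. A union bound then reduces both theorems to classical facts about a sum of independent identically distributed variables. The restriction $\gamma>1/2$ turns out to be unnecessary.

The general devices are known. A grid of thresholds is combined with an exponential inequality in [4,10]. Subtracting the noise energy and comparing the remaining fluctuations with the risk is standard in the selection of linear smoothers [12,13]; see [14] for finite families of nonlinear estimators and [15] for the general method of bounding a variance in terms of a mean. The step that makes these devices suffice here is Lemma 1.

## 2. Wavelet Decomposition

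Let the signal $f$ vanish outside a finite interval and be uniformly Lipschitz regular with exponent $\gamma>0$. It is sampled at $N=2^J$ equally spaced points, $J\ge1$, and an orthogonal discrete wavelet transform is applied to the samples. The wavelet has $M\ge\gamma$ vanishing moments and $M$ continuous derivatives, and it decays rapidly together with these derivatives. In this setting the discrete coefficients obey the standard bound (see [1] and [10], Section 2)

$$
|\mu_{j,k}|\le \frac{C_f\,2^{J/2}}{2^{j(\gamma+1/2)}},\qquad j=0,\dots,J-1,\quad k=0,\dots,2^j-1. \tag{1}
$$

As in [10], the signal enters only through (1). All statements below hold for any array satisfying this bound.

We number the coefficients by a single index $i=1,\dots,n$, where $n=N-1$, and put

$$
m_i=\min\{|\mu_i|,1\},\qquad S=N^{1/(2\gamma+1)}\ge 1.
$$

Using $m_i\le1$ on the scales with $2^j\le S$ and (1) on the other scales, we obtain

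$$
\sum_{i=1}^n m_i^2\le\sum_{2^j\le S}2^j+C_f^2N\sum_{2^j>S}2^{-2\gamma j}\le \Big(2+\frac{C_f^2}{1-2^{-2\gamma}}\Big)S. \tag{2}
$$

## 3. Thresholding of Wavelet Coefficients

The observed coefficients are

$$
Y_i=\mu_i+\epsilon_i,\qquad i=1,\dots,n,
$$

where the $\epsilon_i$ are independent $N(0,\sigma^2)$ variables and $\sigma$ is known. For a threshold $T\ge0$, the coefficient $\mu_i$ is estimated by $\rho_h(Y_i,T)$, where

$$
\rho_h(y,T)=\begin{cases}y-h(y,T)&\text{for }|y|>T;\\ 0&\text{for }|y|\le T.\end{cases}
$$

Throughout the paper, $h$ has the following properties:

1. $h(-y,T)=-h(y,T)$;
2. $0\le h(y,T)\le T$ for $y\ge0$;
3. $h(T,T)=T$, and $h(\cdot,T)$ is continuous on $[T,\infty)$.

We also assume that, for some positive $C_h$ and $\theta$, the following derivatives exist and satisfy

$$
|h'_y(y,T)|,\ |h'_T(y,T)|,\ |h''_{yT}(y,T)|\le C_h(1+T)^\theta\qquad\text{for }|y|>T\ge0. \tag{3}
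$$

**Remark 1.** Condition (6) of [10] bounds the same derivatives by $CT^\theta$ for all $y$, so it implies (3). Writing $1+T$ in place of $T$ matters only near zero. Some such change is needed there, because $h(0,T)=0$ and $h(T,T)=T$ force a differentiable $h$ to have $h'_y=1$ at some point.

The risk of thresholding is

$$
R_J(T)=\sum_{i=1}^n\mathsf E\big(\rho_h(Y_i,T)-\mu_i\big)^2 .
$$

Thresholds are taken from $[0,T_U]$, where $T_U=\sigma\sqrt{2\ln N}$ is the universal threshold. By dominated convergence $R_J$ is continuous, so it attains its minimum over this interval at some point $T_{\min}$.

## 4. Statistical Estimate of the Mean Square Risk

Stein's identity [3] states that $\mathsf E\,\epsilon_ig(Y_i)=\sigma^2\mathsf E\,g'(Y_i)$ for every Lipschitz function $g$. Applied to $g(y)=y-\rho_h(y,T)$, it shows that

$$
\hat R_J(T)=\sum_{i=1}^nF(Y_i,T),\qquad
F(y,T)=\begin{cases}y^2-\sigma^2&\text{for }|y|\le T;\\ h^2(y,T)+\sigma^2-2\sigma^2h'_y(y,T)&\text{for }|y|>T,\end{cases}
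$$

has expectation $R_J(T)$. The adaptive threshold $T_S$ is defined by

$$
\hat R_J(T_S)=\min_{T\in[0,T_U]}\hat R_J(T).
$$

Only the value of this minimum is used, so it may also be read as an infimum. We shall compare the risk estimate with the centered noise energy

$$
Q_J=\sum_{i=1}^n(\epsilon_i^2-\sigma^2).
$$

**Remark 2.** We write $A\lesssim B$ if $A\le CJ^cB$. Here $C$ and $c$ are nonrandom constants that depend only on $\sigma,\gamma,C_f,C_h,\theta$ and may change from line to line. Dividing the data and the thresholds by $\sigma$, and replacing $h$ by $h(\sigma y,\sigma T)/\sigma$, preserves all assumptions. We therefore take $\sigma=1$ in the rest of this section and in all proofs, and abbreviate $T_U$ to $U$. Note that $1<U\lesssim1$.

The derivative $F'_T$ equals $0$ for $T>|y|$ and $2hh'_T-2h''_{yT}$ for $T<|y|$. Thus, for all $y$ and all $T\in[0,U]$,

$$
|F(y,T)|\lesssim1,\qquad\text{and}\qquad |F'_T(y,T)|\lesssim1\ \text{ if }T\ne|y|. \tag{4}
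$$

For a fixed $T\in[0,U]$, put

$$
e_i=\rho_h(Y_i,T)-\mu_i,\qquad \xi_i=F(Y_i,T)-(\epsilon_i^2-1).
$$

Then $\sum\xi_i=\hat R_J(T)-Q_J$ and $\sum\mathsf E\xi_i=\sum\mathsf Ee_i^2=R_J(T)$. Thresholding moves an observation by at most $T$, so

$$
|e_i-\epsilon_i|\le T. \tag{5}
$$

Let $\bar e_i$ and $\bar\xi_i$ denote $e_i$ and $\xi_i$ multiplied by $\mathbb I(|\epsilon_i|\le3U)$. By (4) and (5), we have $e_i^2+|\xi_i|\lesssim1+\epsilon_i^2$, and hence $|\bar e_i|+|\bar\xi_i|\lesssim1$. The Gaussian tail bound $\mathsf P(|\epsilon_i|>x)\le e^{-x^2/2}$ gives $\mathsf P(|\epsilon_i|>3U)\le N^{-9}$. By the Cauchy–Schwarz inequality, the truncation therefore hardly changes the expectations:

$$
\Big|R_J(T)-\sum_{i=1}^n\mathsf E\bar e_i^{\,2}\Big|+\Big|R_J(T)-\sum_{i=1}^n\mathsf E\bar\xi_i\Big|\lesssim nN^{-9/2}\le1. \tag{6}
$$

The next lemma is the main step. Its first assertion is a rough form of the usual risk bound for the universal threshold [2]. The second bounds the fluctuations of $\hat R_J(T)-Q_J$ in terms of the risk.

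**Lemma 1.** *Let (1) hold with $\gamma>0$ and let $h$ satisfy (3). Then $R_J(T_{\min})\lesssim S$ and, for every $T\in[0,U]$,*

$$
\sum_{i=1}^n\mathsf E\bar\xi_i^{\,2}\lesssim S+R_J(T).
$$

**Proof.** Let $I_i=\mathbb I(T-1/U<|\epsilon_i|\le3U)$. We claim that

$$
|\bar e_i|+|\bar\xi_i|\lesssim m_i+I_i. \tag{7}
$$

If $|\epsilon_i|>3U$, the left side vanishes. If $|\mu_i|\le1/U$ and $|\epsilon_i|\le T-1/U$, then $|Y_i|\le T$. In this case $e_i=-\mu_i$, $\xi_i=\mu_i(\mu_i+2\epsilon_i)$ and $|\mu_i|=m_i$, so (7) holds. In all other cases, the right side is at least $1/U$ and the left side is $\lesssim1$. This proves (7).

Put $q(T)=\mathsf P(|\epsilon_1|>T+1/U)$. The standard normal density $\varphi$ satisfies

$$
\frac{\varphi(u)}{\varphi(u+2/U)}=\exp\Big\{\frac{2u}{U}+\frac{2}{U^2}\Big\}\le e^8\qquad\text{for }0\le u\le3U.
$$

Integrating $\varphi(u)\le e^8\varphi(u+2/U)$ over those $u\in[0,3U]$ that exceed $T-1/U$, we get $\mathsf EI_i\le e^8q(T)$. Hence, by (7) and (2),

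$$
\sum_{i=1}^n\mathsf E\big(\bar e_i^{\,2}+\bar\xi_i^{\,2}\big)\lesssim S+nq(T). \tag{8}
$$

For $T=U$ we have $nq(U)\le ne^{-U^2/2}\le1$, so (6) and (8) give $R_J(T_{\min})\le R_J(U)\lesssim S$.

For arbitrary $T$, (5) shows that $|e_i|>1/U$ whenever $|\epsilon_i|>T+1/U$. Therefore $nq(T)\le U^2R_J(T)$, and (8) gives the second assertion. $\square$

We use Bernstein's inequality in the following form ([16], Theorem 2.10). If $X_1,\dots,X_n$ are independent, $|X_i|\le b$ and $\sum\mathsf EX_i^2\le v$, then

$$
\mathsf P\Big(\Big|\sum_{i=1}^n(X_i-\mathsf EX_i)\Big|>\sqrt{2vx}+bx\Big)\le2e^{-x},\qquad x>0. \tag{9}
$$

Denote the excess risk by $d(T)=R_J(T)-R_J(T_{\min})\ge0$.

**Lemma 2.** *Under the conditions of Lemma 1, for each $T\in[0,U]$, with probability at least $1-3N^{-5}$,*

$$
|\hat R_J(T)-R_J(T)-Q_J|\le d(T)+CJ^c\sqrt S. \tag{10}
$$

**Proof.** Apply (9) to $X_i=\bar\xi_i$ with $x=5\ln N$. We can take $b\lesssim1$ and, by Lemma 1, $v\lesssim S+d(T)$. Moreover, with probability at least $1-N^{-8}$, we have $\bar\xi_i=\xi_i$ for all $i$. Together with (6), this shows that, with probability at least $1-3N^{-5}$,

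$$
|\hat R_J(T)-Q_J-R_J(T)|\le L\sqrt S+L\sqrt{d(T)},
$$

where $L$ has the form $CJ^c$. Since $L\sqrt{d(T)}\le d(T)+L^2/4$ and $S\ge1$, we obtain (10). $\square$

The next statement allows us to round the threshold.

**Lemma 3.** *Let $h$ satisfy (3). With probability at least $1-1/N$,*

$$
|\hat R_J(T)-\hat R_J(T')|\lesssim1\qquad\text{for all }T,T'\in[0,U]\text{ with }0\le T'-T\le N^{-3}. \tag{11}
$$

**Proof.** The variables $|Y_i|$ are independent and have densities bounded by $1$. Two given ones are therefore within $N^{-3}$ of each other with probability at most $2N^{-3}$. There are fewer than $N^2/2$ pairs, so with probability at least $1-1/N$ no pair is this close.

On this event, any interval $[T,T']$ as in (11) contains at most one of the $|Y_i|$. By (4), the corresponding term of $\hat R_J$ changes by $\lesssim1$ between $T$ and $T'$. By (4) and the mean value theorem, each of the other terms changes by $\lesssim N^{-3}$. Summing gives (11). $\square$

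We can now compare the two minima.

**Lemma 4.** *Under the conditions of Lemma 1, the variable $\Delta_J=\hat R_J(T_S)-R_J(T_{\min})-Q_J$ satisfies*

$$
\mathsf P\big(|\Delta_J|>CJ^c\sqrt S\big)\le 4/N.
$$

**Proof.** Let $\Gamma$ consist of $T_{\min}$ and all multiples of $N^{-3}$ in $[0,U]$. This nonrandom set has at most $UN^3+2\le N^4$ elements. Hence, with probability at least $1-4/N$, inequality (11) holds and (10) holds at every point of $\Gamma$. We work on this event.

Since $d(T_{\min})=0$, (10) gives

$$
\hat R_J(T_S)\le\hat R_J(T_{\min})\le R_J(T_{\min})+Q_J+CJ^c\sqrt S .
$$

Since $R_J(T)-d(T)=R_J(T_{\min})$, (10) also gives

$$
\hat R_J(T)\ge R_J(T_{\min})+Q_J-CJ^c\sqrt S\qquad\text{for all }T\in\Gamma.
$$

By (11), the last bound extends, with larger constants, to all $T\in[0,U]$. In particular, it holds for $\hat R_J(T_S)$. $\square$

## 5. Asymptotic Properties of the Mean Square Risk Estimate

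For every $\gamma>0$, the error in Lemma 4 is of smaller order than $\sqrt N$:

$$
J^c\sqrt{S/N}=J^c\,2^{-\gamma J/(2\gamma+1)}\to0,\qquad J\to\infty. \tag{12}
$$

Both theorems thus reduce to statements about $Q_J$. The first contains Theorem 1 of [10], which is the case $\gamma>1/2$. As usual, $\Phi$ is the standard normal distribution function.

**Theorem 1.** *Suppose that the signal satisfies (1) with some $\gamma>0$, and that $h$ has properties 1–3 and satisfies (3). Then, for every real $x$,*

$$
\mathsf P\left(\frac{\hat R_J(T_S)-R_J(T_{\min})}{\sigma^2\sqrt{2^{J+1}}}<x\right)\to\Phi(x),\qquad J\to\infty. \tag{13}
$$

**Proof.** With $\sigma=1$, the fraction in (13) equals $(Q_J+\Delta_J)/\sqrt{2N}$. The variable $Q_J$ is a sum of $N-1$ independent copies of $\epsilon_1^2-1$, which has mean $0$ and variance $2$. By the classical central limit theorem, $Q_J/\sqrt{2N}$ converges in distribution to the standard normal law. By Lemma 4 and (12), $\Delta_J/\sqrt{2N}\to0$ in probability. Slutsky's theorem gives (13). $\square$

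**Remark 3.** The same decomposition gives a rate. By the Berry–Esseen theorem, the distribution function of $Q_J/\sqrt{2n}$ is uniformly within $CN^{-1/2}$ of $\Phi$. Changing the normalization to $\sqrt{2N}$ adds at most $C/N$ to this distance. Adding $\Delta_J/\sqrt{2N}$ increases it by at most $\delta+\mathsf P(|\Delta_J|>\delta\sqrt{2N})$ for any $\delta>0$, because $\Phi'\le1$. By Lemma 4, the two sides of (13) therefore differ by at most

$$
CJ^c\,2^{-\gamma J/(2\gamma+1)},
$$

uniformly in $x$.

The second statement contains Theorem 2 of [10], which is the case $\beta=1$.

**Theorem 2.** *Under the conditions of Theorem 1, for every $\beta>1/2$,*

$$
\frac{\hat R_J(T_S)-R_J(T_{\min})}{2^{\beta J}}\to0\quad\text{a.s.},\qquad J\to\infty.
$$

**Proof.** The probabilities $4\cdot2^{-J}$ in Lemma 4 are summable. The Borel–Cantelli lemma and (12) therefore give $\Delta_J/2^{\beta J}\to0$ a.s. Furthermore,

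$$
\mathsf E\sum_{J=1}^\infty\Big(\frac{Q_J}{2^{\beta J}}\Big)^2\le2\sum_{J=1}^\infty2^{(1-2\beta)J}<\infty,
$$

so $Q_J/2^{\beta J}\to0$ a.s. Neither step depends on the joint distribution of the observations for different $J$. $\square$

## 6. Examples

For $y\ge T$, soft thresholding has $h(y,T)=T$, and the sigmoid function [17] has $h(y,T)=2T/(1+e^{\lambda(y-T)})$ with $\lambda\ge0$. Both satisfy (3) with $\theta=1$.

The other functions listed in [10] do not satisfy (3) literally. Either $h''_{yT}$ is unbounded near the origin, or $h'_y$ has jumps; the latter was pointed out for SCAD in [11]. To include such functions, we show that Theorems 1 and 2 remain valid when (3) is relaxed in two ways:

- the bound on $h''_{yT}$ is multiplied by $1+1/|y|$;
- the derivatives need only exist off finitely many rays $|y|=a_rT$, where $1=a_0<\dots<a_s$, and $h'_y$ is given one of its one-sided values on these rays.

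Stein's identity and Lemmas 1 and 2 use only properties 1–3 and the bound on $h'_y$, so they are unaffected. In Lemma 3, outside an event of probability at most $(a_s+1)/N$, all the $|Y_i|$ exceed $N^{-2}$ and are more than $a_sN^{-3}$ apart. Each interval $[a_rT,a_rT']$ then contains at most one of them. Thus at most $s+1$ terms of $\hat R_J$ change by $\lesssim1$, and each of the others changes by $\lesssim N^2\cdot N^{-3}$. This gives (11), with constants that also depend on $s$. The rest of the proof is the same, with $C/N$ in place of $4/N$.

Now let $h(y,T)=T\eta(u)$ for $u=y/T\ge1$, and $h(y,0)=0$. Then

$$
h'_y=\eta'(u),\qquad h'_T=\eta(u)-u\eta'(u),\qquad h''_{yT}=-u^2\eta''(u)/y .
$$

In each of the following cases, $u\eta'(u)$ and $u^2\eta''(u)$ are bounded off at most two points, and the three derivatives vanish at $T=0$. Both theorems therefore apply.

- Hyperbolic tangent thresholding [18]: $\eta(u)=1-\tanh(\lambda(u-1))$, $\lambda>0$.
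- Hybrid thresholding [19]: $\eta(u)=u^{1-\lambda}$, $\lambda>1$.
- Soft-hard thresholding [20] with the second threshold equal to $\lambda T$: $\eta(u)=(\lambda-u)_+/(\lambda-1)$, $\lambda>1$.
- SCAD thresholding [21]: $\eta(u)=\min\{1,(\lambda-u)_+/(\lambda-2)\}$, $\lambda>2$.

## 7. Conclusions

For white Gaussian noise of known variance and under conditions (1) and (3), the minimum of SURE over $[0,T_U]$ has the representation

$$
\hat R_J(T_S)=R_J(T_{\min})+\sum_{i=1}^n(\epsilon_i^2-\sigma^2)+O\big(J^c\,2^{J/(4\gamma+2)}\big)
$$

with probability at least $1-4\cdot2^{-J}$. The reason is that, at a poor threshold, the excess risk outweighs the additional fluctuation of the estimate, so such thresholds need not be excluded beforehand. In particular, the lower bounds for $T_S$ obtained in [10] are neither used nor reproved here. Asymptotic normality, a convergence rate and strong consistency all follow from this representation for every $\gamma>0$.

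## References

1. Mallat, S. *A Wavelet Tour of Signal Processing*; Academic Press: New York, NY, USA, 1999.
2. Donoho, D.; Johnstone, I.M. Ideal spatial adaptation by wavelet shrinkage. *Biometrika* **1994**, *81*, 425–455.
3. Stein, C. Estimation of the mean of a multivariate normal distribution. *Ann. Stat.* **1981**, *9*, 1135–1151.
4. Donoho, D.; Johnstone, I.M. Adapting to unknown smoothness via wavelet shrinkage. *J. Am. Stat. Assoc.* **1995**, *90*, 1200–1224.
5. Johnstone, I.M. *Gaussian Estimation: Sequence and Wavelet Models*; book draft, Stanford University, 2019.
6. Markin, A.V. Limit distribution of risk estimate of wavelet coefficient thresholding. *Inform. Primen.* **2009**, *3*(4), 57–63.
7. Shestakov, O.V. Asymptotic normality of adaptive wavelet thresholding risk estimation. *Dokl. Math.* **2012**, *86*, 556–558.
8. Shestakov, O.V. On the strong consistency of the adaptive risk estimator for wavelet thresholding. *J. Math. Sci.* **2016**, *214*, 115–118.
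9. Genovese, C.R.; Wasserman, L. Confidence sets for nonparametric wavelet regression. *Ann. Stat.* **2005**, *33*, 698–729.
10. Kudryavtsev, A.; Shestakov, O. Properties of the SURE estimates when using continuous thresholding functions for wavelet shrinkage. *Mathematics* **2024**, *12*, 3646.
11. Kulkarni, R.; Pinheiro, A.; Vidakovic, B.; Atto, A.M. Smooth SCAD: A raised cosine SCAD type thresholding rule for wavelet denoising. *arXiv* **2026**, arXiv:2601.11461.
12. Li, K.-C. Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: Discrete index set. *Ann. Stat.* **1987**, *15*, 958–975.
13. Cauchois, M.; Ali, A.; Duchi, J. A comment and erratum on "Excess optimism: How biased is the apparent error of an estimator tuned by SURE?". *arXiv* **2021**, arXiv:2112.14353.
14. Bellec, P.C.; Zhang, C.-H. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Stat.* **2021**, *49*, 1864–1903.
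15. Massart, P. *Concentration Inequalities and Model Selection*; Lecture Notes in Mathematics 1896; Springer: Berlin, Germany, 2007.
16. Boucheron, S.; Lugosi, G.; Massart, P. *Concentration Inequalities: A Nonasymptotic Theory of Independence*; Oxford University Press: Oxford, UK, 2013.
17. He, H.; Tan, Y. A novel adaptive wavelet thresholding with identical correlation shrinkage function for ECG noise removal. *Chin. J. Electron.* **2018**, *27*, 507–513.
18. He, C.; Xing, J.; Li, J.; Yang, Q.; Wang, R. A new wavelet thresholding function based on hyperbolic tangent function. *Math. Probl. Eng.* **2015**, *2015*, 528656.
19. Hussain, S.A.; Gorashi, S.M. Image denoising based on spatial/wavelet filter using hybrid thresholding function. *Int. J. Comput. Appl.* **2012**, *42*, 5–13.
20. Gao, H.-Y.; Bruce, A.G. WaveShrink with firm shrinkage. *Stat. Sin.* **1997**, *7*, 855–874.
21. Fan, J.; Li, R. Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Am. Stat. Assoc.* **2001**, *96*, 1348–1360.
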